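\documentclass[reqno,11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathcal{R}_n}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\T}{\mathrm{T}}

\begin{document}

\title{Componentwise accuracy of the extended cyclic reduction algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{extended cyclic reduction algorithm, componentwise error analysis, M-matrix, Kronecker sum, Newton form, twisted factorization}

\begin{abstract}
The extended cyclic reduction algorithm solves a separable block-tridiagonal system $\A X=Y$ of order $mn$ from the stored zeros of certain polynomials $B_i^{(r)}$. We ask whether it can compute every component of $X$, however small, to high relative accuracy. In its usual form it cannot: rounding the zeros can destroy a component even when the condition number is below $7$. We give a form that can. Suppose that the two tridiagonal factors of $\A$ are diagonally dominant M-matrices, not necessarily symmetric, given by their off-diagonal entries and row sums, and that no overflow or underflow occurs. Let $n+1$ be a power of two, and let the unit roundoff $\uu$ satisfy $n\uu\le10^{-4}$. After $\OO(n^2\log(1/\uu))$ preprocessing operations, at most $2n\log_2(n+1)$ tridiagonal solves give $\widehat X$ with $|\widehat X-X|\le(e^\eta-1)\A^{-1}|Y|$, where $\eta=\OO(mn^2\uu)$ whatever the condition number. With $\log_2(n+1)$ extra bits in the preprocessing alone, $\eta=\OO(mn\uu)$. This is the order of the worst-case effect of relative perturbations of size $\uu$ in the data. The method extends to any fixed number of dimensions.
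\end{abstract}

\maketitle

\section{Introduction}

Separable elliptic equations on rectangles, and pairs of independent birth--death processes, lead to block-tridiagonal systems
\begin{equation}\label{system}
\A X=Y,\qquad \A=I\otimes B+\R\otimes I,
\end{equation}
where $B$ and $\R$ are tridiagonal matrices of orders $m$ and $n$. Cyclic reduction \cite{BGN} solves such systems in $\OO(mn\log n)$ operations when $\R$ has constant diagonals. Swarztrauber's extended cyclic reduction (ECR) algorithm \cite{Sw} achieves the same count for variable coefficients, and Shen \cite{Shen} applied it to Legendre--Galerkin discretizations. Related fast solvers use partial fractions \cite{Sweet,RT}, alternating directions \cite{FT}, or divide and conquer \cite{MR}.

The ECR algorithm represents its reduced matrices by the zeros of polynomials $B_i^{(r)}$. Diao, Hu and Ma \cite{DHM} showed that these zeros are the eigenvalues of principal submatrices of $-\R$. They proposed to compute them by bisection and gave a rule for pairing the zeros of numerators and denominators. They then bounded the forward error of the resulting chains of solves in the Euclidean norm, for symmetric positive definite $B$ and $\R$ whose smallest eigenvalues are well above the unit roundoff.

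A bound in norm says nothing about the small components of $X$. When $\A$ is an M-matrix and $Y\ge0$, the components are values of a Green's function, probabilities or expected times. They can range over many orders of magnitude, and yet the data determine each of them to high relative accuracy \cite{OC,AXY1,XXL}. This raises the question studied here: \emph{can the ECR algorithm, with a suitable pairing of the zeros or by some other device, attain this accuracy at its usual cost?}

The known methods with such a guarantee are more expensive. Subtraction-free Gaussian elimination \cite{GTH,AXY2,INP}, combined with nested dissection \cite{George}, takes $\OO(N^{3/2})$ operations on a square grid with $N$ unknowns and $\OO(N^2)$ on a cube. Xue, Xu and Li \cite{XXL} gave entrywise accurate versions of three methods for general M-matrix Sylvester equations. Nguyen and Poloni \cite{NP} gave a componentwise accurate cyclic reduction for quadratic matrix equations, which works with dense blocks. For general sparse \emph{symmetric} diagonally dominant M-matrices, Farfan, Ghadiri and Yang \cite{FGY} obtained a randomized algorithm. On a grid its bit complexity is $N2^{\OO(\sqrt{\log N})}$ times logarithmic factors in the tolerance and the size of the entries. We know of no earlier $\OO(N\log N)$ direct solver with a componentwise guarantee, even for the five-point Laplacian.

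Two assumptions are made for our positive results.
\begin{enumerate}[(1)]
\item $B$ and $\R$ have nonpositive off-diagonal entries and nonnegative row sums, these quantities are the input, and $\A$ is nonsingular. Symmetry, irreducibility and eigenvalue bounds are not required.
\item The standard model of floating-point arithmetic holds, without overflow or underflow. The unit roundoff is $\uu\le10^{-4}$. The preprocessing uses a unit roundoff $\uu_0\le\uu$ with $n\uu_0\le10^{-4}$, where $\uu_0=\uu$ is allowed.
\end{enumerate}
The contributions are the following.
\begin{enumerate}[(i)]
\item No pairing of the zeros suffices. For a symmetric system with condition number below $7$, rounding the zeros to the nearest floating-point numbers makes one component wrong by a factor exponential in $m$ (Theorem \ref{thm:fail}).
\item The blocks used by the ECR algorithm are written in a Newton form with nonnegative coefficients. We compute this form in floating-point arithmetic with a componentwise error bound that involves neither eigenvalue gaps nor the condition number (Theorem \ref{thm:newton}). This is the main step.
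\item For $n=2^k-1$, the resulting algorithm uses at most $2nk$ tridiagonal solves per right-hand side. It satisfies
\[
|\widehat X-X|\le(e^{\eta}-1)\A^{-1}|Y|,\qquad \eta=\OO(mn^2\uu_0+mn\uu)
\]
(Theorem \ref{thm:main}). For $Y\ge0$ this bounds the relative error of every component. The term $mn\uu$ matches the worst-case sensitivity of the problem (Theorem \ref{thm:sharp}). In a fixed dimension $D$ the cost per right-hand side is $\OO(N\log^{D-1}N)$ (Theorem \ref{thm:dim}).
\end{enumerate}

Several ingredients of (ii) are known. In exact arithmetic, the nonnegativity of the Newton coefficients of a symmetric M-matrix is due to Micchelli and Willoughby \cite{MW}. It has been applied to hitting times \cite{Fill}, and the form itself is the canonical form of acyclic phase-type distributions \cite{Cumani}. Our deflation is a shifted LR, or Darboux, step with a stochastic factor, as in \cite{GI}. It uses twisted factorizations \cite{PD} and discards a small interior pivot, as is done for the dqds algorithm in \cite{LGP}. What we add is to carry the row sums through each step without subtraction, and to absorb the errors of all remaining subtractions into a row scaling. This allows deflation from the \emph{largest} eigenvalue, found by ordinary bisection, without harming the smallest.

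Section 2 collects facts on M-matrices. Section 3 explains why the zeros are insufficient and states the new algorithm. Section 4 contains the error analysis and its applications. One technical proof is deferred to the appendix.

\section{Diagonally dominant M-matrices}

Let $\M$ be the class of square matrices $M$ with nonpositive off-diagonal entries and nonnegative row sums. The \emph{parameters} of row $i$ are the numbers $-M_{ij}$, $j\ne i$, and the row sum $s_i$. Principal submatrices of a nonsingular member of $\M$ belong to $\M$ and have positive determinant \cite{BP}. A tridiagonal member of order $\nu$ is written
\begin{equation}\label{tri}
T=\begin{bmatrix}
b_1&-c_1\\ -a_2&b_2&\ddots\\ &\ddots&\ddots&-c_{\nu-1}\\ &&-a_\nu&b_\nu
\end{bmatrix},\qquad b_i=a_i+c_i+s_i,\quad a_1=c_\nu=0,
\end{equation}
and is stored through $a_i,c_i,s_i\ge0$. For $B\in\M$ of order $m$, put
\[
\A(T)=I\otimes B+T\otimes I\in\M,\qquad G(\sigma)=(B+\sigma I)^{-1}.
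\]
Inequalities and absolute values are componentwise. We write $\e_i$ for a unit vector and $\one$ for the vector of ones. Constants in $\OO(\cdot)$ are absolute unless stated otherwise.

For nonnegative arrays, $P\approx_\eta Q$ means $e^{-\eta}Q\le P\le e^\eta Q$. The indices $\eta$ add when such relations are chained or multiplied, and the largest index is kept when they are added. Arithmetic is binary, and each operation has relative error at most the unit roundoff.

A routine \emph{evaluates a matrix $P\ge0$ with accuracy $\eta$} if, for each input $y$, its output equals $\widetilde Py$ for some $\widetilde P\approx_\eta P$, which may depend on $y$. The output $\widehat x$ then satisfies
\begin{equation}\label{forward}
|\widehat x-Py|\le(e^\eta-1)P|y|.
\end{equation}
Accuracies add when routines are composed. Adding the outputs of two routines gives the larger accuracy plus $\OO(\uu)$. Multiplying an output by a stored nonnegative number contributes $\OO(\uu)$.

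The next lemma is a row-by-row version of the perturbation theorems in \cite{OC,AXY1}.

\begin{lemma}\label{lem:pert}
Let $M,\widetilde M\in\M$ with $M$ nonsingular. Suppose that the parameters of row $i$ of $\widetilde M$ are $\approx_{\eta_i}$ those of $M$, and let $\eta=\sum_i\eta_i$. Then $\widetilde M$ is nonsingular, $M^{-1}\ge0$, and $\widetilde M^{-1}\approx_{2\eta}M^{-1}$.
\end{lemma}

\begin{proof}
Row $i$ of $M$ equals $s_i\e_i^\T+\sum_{j\ne i}|M_{ij}|(\e_i-\e_j)^\T$. Expand the determinant and the cofactors by multilinearity in the rows. Each monomial contains at most one parameter from each row. Its coefficient is the determinant or a cofactor of a matrix $I-F$, where each row of $F$ is zero or a unit vector. For $0\le\theta<1$, the matrix $I-\theta F$ has positive determinant and nonnegative inverse. Letting $\theta\to1$ shows that all coefficients are nonnegative. Hence the determinant and the cofactors are nonnegative and change by factors in $[e^{-\eta},e^\eta]$. Cramer's rule completes the proof.
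\end{proof}

Each row of $T$ enters $m$ rows of $\A(T)$. Therefore, if row $i$ of $T$ is perturbed with index $\eta_i$, and if $\widetilde\sigma\approx_\eta\sigma$, then nonsingularity is preserved and
\begin{equation}\label{pert}
\A(\widetilde T)^{-1}\approx_{2m\sum_i\eta_i}\A(T)^{-1},\qquad G(\widetilde\sigma)\approx_{2m\eta}G(\sigma).
\end{equation}

\section{The extended cyclic reduction algorithm in nonnegative form}

\subsection{The recurrences}
Let $n=2^k-1$ and let $\R$ have the form \eqref{tri}. Its off-diagonal entries thus have the opposite sign convention to \cite{Sw,DHM}. Split $X$ and $Y$ into blocks $x_i,y_i\in\mathbb R^m$.

Every index $1\le i\le n$ is an odd multiple of exactly one $h=2^r$, and we call $r$ its level. Put
\[
J_i=\{i-h+1,\dots,i+h-1\},
\]
and let $T_i$ be the principal submatrix of $\R$ on $J_i$. Its parameters are those of $\R$, except that $a_{i-h+1}$ and $c_{i+h-1}$ are moved into the first and last row sums. Denote the $m\times m$ blocks of $\A(T_i)^{-1}$ by $H^{(i)}_{\alpha,\beta}\ge0$, where $\alpha,\beta\in J_i$.

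Start from $p_i^{(0)}=y_i$. For $r=0,\dots,k-2$ and each multiple $i$ of $2h$, set
\begin{equation}\label{red}
p_i^{(r+1)}=p_i^{(r)}+a_iH^{(i-h)}_{i-1,i-h}\,p^{(r)}_{i-h}+c_iH^{(i+h)}_{i+1,i+h}\,p^{(r)}_{i+h}.
\end{equation}

\begin{lemma}\label{lem:ecr}
With $x_0=x_{n+1}=0$, the solution of \eqref{system} satisfies, for each $i$ of level $r$,
\begin{equation}\label{back}
x_i=H^{(i)}_{i,i}\,p_i^{(r)}+a_{i-h+1}H^{(i)}_{i,i-h+1}\,x_{i-h}+c_{i+h-1}H^{(i)}_{i,i+h-1}\,x_{i+h}.
\end{equation}
\end{lemma}

\begin{proof}
We construct vectors $Z^{(r)}$ with two properties. The blocks of $Z^{(r)}$ vanish at the multiples of $h$. The residual $Y-\A Z^{(r)}$ has the block $p_i^{(r)}$ at each multiple $i$ of $h$, and zero blocks elsewhere.

Take $Z^{(0)}=0$. To obtain $Z^{(r+1)}$, add $H^{(j)}_{\alpha,j}p_j^{(r)}$ to block $\alpha$ of $Z^{(r)}$, for every $j$ of level $r$ and every $\alpha\in J_j$. These sets $J_j$ are separated by the multiples of $2h$, and $j$ is the only multiple of $h$ in $J_j$. So the new residual vanishes on each $J_j$ and is given by \eqref{red} at the multiples of $2h$.

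The vector $X-Z^{(r)}$ agrees with $X$ at the multiples of $h$. Its equations indexed by $J_i$ form a system with matrix $\A(T_i)$. The right-hand side is the sum of $p_i^{(r)}$ in position $i$, $a_{i-h+1}x_{i-h}$ in the first position, and $c_{i+h-1}x_{i+h}$ in the last. This gives \eqref{back}.
\end{proof}

By \cite[Theorem 3.1]{DHM}, $B_i^{(r)}$ is the polynomial $(-1)^r\det(xI+T_i)$ evaluated at $x=B$. With $B_j^{(-1)}=I$, Cramer's rule gives
\begin{equation}\label{quot}
H^{(i)}_{i,i}=(-1)^r\big(B_i^{(r)}\big)^{-1}B^{(r-1)}_{i-h/2}B^{(r-1)}_{i+h/2},
\end{equation}
and similar quotients for the other blocks. Thus \eqref{red} and \eqref{back} are, up to signs, the reduction and back-substitution phases of \cite{Sw}. What remains is to choose a representation of the blocks.

\subsection{Results on the zeros of $B_i^{(r)}$}
In \cite{Sw,DHM}, the quotient \eqref{quot} is applied as a product of linear factors formed from the stored zeros. This loses information before any system is solved.

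\begin{theorem}\label{thm:fail}
Let $a$ be a power of two with $\uu/64\le a^2\le\uu/16$. Take
\[
B=\operatorname{tridiag}(-1,2,-1),\qquad
\mathcal R_3=\begin{bmatrix}1&-a&0\\-a&2&-a\\0&-a&1\end{bmatrix},\qquad y_1=y_3=0,\quad y_2=\e_1 .
\]
Then $\kappa_2(\A)<7$. Suppose that the ECR algorithm of \cite{Sw} is run with each zero rounded to the nearest floating-point number and all other operations exact. For every pairing and ordering of the factors, its result satisfies
\[
\frac{\e_m^\T x_2}{\e_m^\T\widehat x_2}\ge\frac{\uu}{128}\Big(\frac65\Big)^m .
\]
\end{theorem}

\begin{proof}
The eigenvalues of $\mathcal R_3$ are $2+\delta$, $1$ and $1-\delta$, where $\delta(1+\delta)=2a^2$. Hence $a^2\le\delta\le\uu/8$. The eigenvalues $\lambda_j$ of $B$ lie in $(0,4)$, which gives the bound on $\kappa_2(\A)$. By \eqref{quot},
\[
x_2=(B+I)^2G(2+\delta)G(1)G(1-\delta)\e_1=(1-w)G(2+\delta)\e_1+wG(1-\delta)\e_1,
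\]
where $w=\delta/(1+2\delta)\ge\uu/128$. The three eigenvalues round to $2,1,1$. Since the factors commute, $\widehat x_2=G(2)\e_1$ for every pairing and ordering. Finally, $\e_m^\T G(\sigma)\e_1=\prod_j(\lambda_j+\sigma)^{-1}$. The ratio is therefore at least $w\prod_j(\lambda_j+2)/(\lambda_j+1)\ge w(6/5)^m$.
\end{proof}

For IEEE double precision and $m=300$, the ratio exceeds $10^5$, although both components are far above the underflow threshold. After division by $4$, this example also meets the hypotheses of \cite[Section 4.3]{DHM}.

A better representation comes from Newton interpolation. If $\sigma_1\ge\dots\ge\sigma_\nu$ are the eigenvalues of $T$, then
\begin{equation}\label{newton}
\A(T)^{-1}=\sum_{j=1}^{\nu}Q_j\otimes G(\sigma_1)\cdots G(\sigma_j),\qquad Q_j=\prod_{l<j}(\sigma_lI-T).
\end{equation}
For symmetric $T$, all $Q_j$ are nonnegative \cite{MW}. In the example, the middle entries of $Q_1,Q_2,Q_3$ are $1,\delta,\delta^2$. So $\delta$ now appears as a coefficient and no longer only as a difference of zeros.

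The product defining $Q_j$ involves cancellation, however, and its entries depend on differences of eigenvalues. We use \eqref{newton} only as a guide, and construct a floating-point substitute for it.

\subsection{Implementation of the algorithm}\label{sec:alg}
The following \emph{deflation step} is carried out with unit roundoff $\uu_0$. Its input is a matrix $T\ne0$ of the form \eqref{tri} with $\nu\ge2$. Let $\widehat b_i$ be the computed value of $a_i+c_i+s_i$, and put
\[
b_{\max}=\max_i\widehat b_i,\qquad\varepsilon=16\uu_0b_{\max}.
\]
For a shift $\sigma$, compute $d_i=\sigma-\widehat b_i$ and define the forward and backward sweeps
\begin{align*}
g_1^+&=0,& f_i^+&=d_i-g_i^+,& g_{i+1}^+&=a_{i+1}c_i/f_i^+,\\
f_\nu^-&=0,& g_i^-&=d_i-f_i^-,& f_{i-1}^-&=a_ic_{i-1}/g_i^-.
\end{align*}
The pivots are $f_i^+$ in the first sweep and $g_i^-$ in the second. A sweep \emph{succeeds} if all its $\nu$ pivots are positive. Otherwise it \emph{fails} and is stopped at the first nonpositive pivot.

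\begin{enumerate}[Step 1.]
\item Bisect the interval $[0,3b_{\max}]$, keeping a left endpoint at which the forward sweep fails and a right endpoint at which it succeeds. Stop when the length is at most $\varepsilon$. Let $\sigma$ be the right endpoint plus $4\varepsilon$.
\item Run both sweeps at $\sigma$, and choose $t$ to minimize the computed value of $|f_t^+-f_t^-|$. For $1\le j<\nu$, set $(f_j,g_{j+1})=(f_j^+,g_{j+1}^+)$ if $j<t$, and $(f_j,g_{j+1})=(f_j^-,g_{j+1}^-)$ if $j\ge t$.
\item Form the bidiagonal matrices $L\in\mathbb R^{\nu\times(\nu-1)}$ and $U\in\mathbb R^{(\nu-1)\times\nu}$ by
\begin{equation}\label{LU}
\begin{gathered}
L_{jj}=f_j+c_j,\qquad L_{j+1,j}=a_{j+1}+g_{j+1},\qquad w_j=L_{jj}+L_{j+1,j},\\
U_{jj}=(f_j+a_{j+1})/w_j,\qquad U_{j,j+1}=(c_j+g_{j+1})/w_j .
\end{gathered}
\end{equation}
\item Define a tridiagonal $T'\in\M$ of order $\nu-1$ by $a_1'=c'_{\nu-1}=0$ and the remaining parameters
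\begin{equation}\label{Tprime}
a_j'=U_{jj}L_{j,j-1},\qquad c_j'=U_{j,j+1}L_{j+1,j+1},\qquad s_j'=U_{jj}s_j+U_{j,j+1}s_{j+1}.
\end{equation}
\end{enumerate}

Repeat the step until the current matrix has order one or is zero. That matrix is a multiple of the identity, and the multiple is taken as the last shift. We obtain shifts $\sigma_1,\dots,\sigma_\ell\ge0$ with $\ell\le\nu$, and nonnegative factors $L_j,U_j$ for $j<\ell$. For a pair of indices $(\alpha,\beta)$, compute
\begin{equation}\label{omega}
\omega_j(\alpha,\beta)=\big(\e_\alpha^\T L_1\cdots L_{j-1}\big)\big(U_{j-1}\cdots U_1\e_\beta\big),\qquad j=1,\dots,\ell,
\end{equation}
by updating the two vectors as $j$ increases. Finally, round the $\sigma_j$ and $\omega_j$ to working precision.

The complete algorithm has three phases. In each of them, the numbers $\ell$, $\sigma_j$ and $\omega_j$ are those belonging to $T_i$, and $i_\pm=i\pm(h-1)$.

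\begin{enumerate}
\item[(0)] \emph{Preprocessing phase.} For each $i$, compute and store the shifts of $T_i$ and the coefficients \eqref{omega} for the five pairs $(i,i)$, $(i_\pm,i)$ and $(i,i_\pm)$.
\item[(1)] \emph{Reduction phase.} For $r=0,\dots,k-2$ and each $i$ of level $r$, compute $v_0=p_i^{(r)}$ and $v_j=G(\sigma_j)v_{j-1}$ for $j=1,\dots,\ell$. Use $\sum_j\omega_j(i_\pm,i)v_j$ for $H^{(i)}_{i_\pm,i}p_i^{(r)}$ in \eqref{red}.
\item[(2)] \emph{Back-substitution phase.} For $r=k-1,\dots,0$ and each $i$ of level $r$, set $z_{\ell+1}=0$. For $j=\ell,\dots,1$, compute
\[
z_j=G(\sigma_j)\big[z_{j+1}+\omega_j(i,i)p_i^{(r)}+\omega_j(i,i_-)a_{i_-}x_{i-h}+\omega_j(i,i_+)c_{i_+}x_{i+h}\big].
\]
Set $x_i=z_1$.
\end{enumerate}

\section{Componentwise forward error analysis}

\subsection{The preprocessing phase}
The only subtractions occur in Steps 1 and 2. Their effect is described by the next lemma, which is proved in Appendix \ref{app}.

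\begin{lemma}\label{lem:twist}
Let $\nu\uu_0\le10^{-4}$. Steps 1 and 2 take $\OO(\nu\log(1/\uu_0))$ operations, and both sweeps in Step 2 succeed. We have $\sigma>0$ and $f_j,g_{j+1}\ge0$. There are numbers $\bar f_j\approx_{\OO(\uu_0)}f_j$ and $\bar g_{j+1}\approx_{\OO(\uu_0)}g_{j+1}$ such that, with $\bar g_1=\bar f_\nu=0$,
\begin{equation}\label{split}
\bar f_j\bar g_{j+1}=a_{j+1}c_j,\qquad \bar f_j+\bar g_{j+1}>0,\qquad \bar f_i+\bar g_i=\sigma-b_i+e_i
\end{equation}
for $1\le j<\nu$ and $1\le i\le\nu$. Here $|e_i|\le17\uu_0\sigma$ for $i\ne t$, and $|e_t|\le170\nu\uu_0\sigma$.
\end{lemma}

As perturbations of the diagonal of $T$, the errors $e_i$ would be harmful, since they may exceed its smallest eigenvalue by any factor. The next proof turns them into a row scaling.

\begin{lemma}\label{lem:step}
Let $\nu\uu_0\le10^{-4}$, and let $\sigma,L,U,T'$ be the computed output of a deflation step. For every $B\in\M$ of order $m$ such that $\A(T)$ is nonsingular, the matrices $B+\sigma I$ and $\A(T')$ are nonsingular, and
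\begin{equation}\label{step}
\A(T)^{-1}\approx_{\OO(m\nu\uu_0)}\big(I\otimes G(\sigma)\big)\Big[I+(L\otimes I)\,\A(T')^{-1}(U\otimes I)\Big].
\end{equation}
\end{lemma}

\begin{proof}
Let $\bar L,\bar U$ be given by \eqref{LU} in exact arithmetic, with $\bar f_j,\bar g_{j+1}$ in place of $f_j,g_{j+1}$. Then
\[
\bar L\approx_{\OO(\uu_0)}L,\qquad\bar U\approx_{\OO(\uu_0)}U,\qquad\bar U\one=\one.
\]
By \eqref{split}, the matrix
\[
\begin{bmatrix}\bar f_j&c_j\\a_{j+1}&\bar g_{j+1}\end{bmatrix}
\]
has rank one. It therefore equals the outer product of its row sums and its column sums, divided by the sum of its entries. Placed in rows and columns $j,j+1$, this is column $j$ of $\bar L$ times row $j$ of $\bar U$. Summing over $j$ gives
\[
\bar L\bar U=\sigma I+E-T,\qquad E=\operatorname{diag}(e_i).
\]

Put $\theta_i=\sigma/(\sigma+e_i)$ and $\Theta=\operatorname{diag}(\theta_i)$. By Lemma \ref{lem:twist}, $\theta_i\approx_{\OO(\uu_0)}1$ for $i\ne t$, and $\theta_t\approx_{\OO(\nu\uu_0)}1$. With $\widetilde L=\Theta\bar L\approx_{\OO(\nu\uu_0)}L$, we have the exact identity
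\begin{equation}\label{scale}
\sigma I-\widetilde L\bar U=\Theta T .
\end{equation}
The indices of the $\theta_i$ sum to $\OO(\nu\uu_0)$. Hence \eqref{pert} shows that $\A(\Theta T)$ is nonsingular and that
\begin{equation}\label{first}
\A(\Theta T)^{-1}\approx_{\OO(m\nu\uu_0)}\A(T)^{-1}.
\end{equation}

Now interchange the factors and put $\widetilde T'=\sigma I-\bar U\widetilde L$. This matrix is tridiagonal. In row $j$, its off-diagonal entries are
\[
-\bar U_{jj}\theta_j\bar L_{j,j-1}\quad\text{and}\quad-\bar U_{j,j+1}\theta_{j+1}\bar L_{j+1,j+1}.
\]
By \eqref{scale}, its row sums are
\[
\widetilde T'\one=\widetilde T'\bar U\one=\bar U(\sigma I-\widetilde L\bar U)\one=\bar U\Theta s,\qquad s=(s_1,\dots,s_\nu)^\T .
\]
Thus $\widetilde T'\in\M$. Compare its parameters with \eqref{Tprime}, which contains no subtraction. They agree with those of $T'$ with index $\OO(\nu\uu_0)$ in rows $t-1$ and $t$, and with index $\OO(\uu_0)$ in all other rows. These indices again sum to $\OO(\nu\uu_0)$.

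For a scalar $z$, we have $\det(zI-\widetilde L\bar U)=z\det(zI-\bar U\widetilde L)$. Taking the product over the eigenvalues $z$ of $B+\sigma I$ gives
\[
\det\A(\Theta T)=\det(B+\sigma I)\,\det\A(\widetilde T').
\]
So both factors are nonzero. By \eqref{pert}, $\A(T')$ is nonsingular and
\begin{equation}\label{second}
\A(\widetilde T')^{-1}\approx_{\OO(m\nu\uu_0)}\A(T')^{-1}.
\end{equation}
Finally, substitute $B+\sigma I$ for $z$ in the rational identity
\[
(zI-\widetilde L\bar U)^{-1}=z^{-1}\big[I+\widetilde L(zI-\bar U\widetilde L)^{-1}\bar U\big].
\]
This yields \eqref{step} as an equality, with $\Theta T,\widetilde L,\bar U,\widetilde T'$ in place of $T,L,U,T'$. All the factors are nonnegative, so \eqref{first} and \eqref{second} finish the proof.
\end{proof}

\begin{theorem}\label{thm:newton}
Let $T\in\M$ be tridiagonal of order $\nu$, with floating-point parameters and $\nu\uu_0\le10^{-4}$. The shifts $\sigma_j$ and the coefficients $\omega_j(\alpha,\beta)$ for a given pair $(\alpha,\beta)$ are computed in $\OO(\nu^2\log(1/\uu_0))$ operations. For every $B\in\M$ of order $m$ such that $\A(T)$ is nonsingular, all $G(\sigma_j)$ exist, and block $(\alpha,\beta)$ of $\A(T)^{-1}$ satisfies
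\[
H_{\alpha,\beta}\approx_\eta\sum_{j=1}^{\ell}\omega_j(\alpha,\beta)\,G(\sigma_1)\cdots G(\sigma_j),\qquad\eta=\OO(m\nu^2\uu_0+m\nu\uu).
\]
\end{theorem}

\begin{proof}
There are fewer than $\nu$ deflation steps, and \eqref{omega} takes $\OO(\nu)$ operations for each $j$. This gives the operation count.

The last matrix of the deflation is $\sigma_\ell I$, and $\A(\sigma_\ell I)^{-1}=I\otimes G(\sigma_\ell)$. Repeated substitution of \eqref{step} gives, for the shifts before the final rounding,
\[
\A(T)^{-1}\approx_{\OO(m\nu^2\uu_0)}\sum_{j=1}^\ell\big(L_1\cdots L_{j-1}U_{j-1}\cdots U_1\big)\otimes G(\sigma_1)\cdots G(\sigma_j).
\]
Only nonnegative numbers occur in \eqref{omega}. So computing and rounding the coefficients contributes $\OO(\nu\uu_0+\uu)$. By \eqref{pert}, rounding the shifts contributes $\OO(m\uu)$ for each of at most $\nu$ factors.
\end{proof}

\begin{remark}
The theorem concerns the sum. It does not assert that an individual $\omega_j$ is close to the corresponding entry of $Q_j$ in \eqref{newton}. This is why eigenvalue gaps play no role.
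\end{remark}

\subsection{Gaussian elimination for a shifted tridiagonal system}
Let $B$ have the form \eqref{tri} with $\nu=m$. We solve $(B+\sigma I)x=y$ by the subtraction-free elimination of \cite{GTH,AXY2}:
\[
\xi_1=s_1+\sigma,\qquad \pi_i=c_i+\xi_i,\qquad l_{i+1}=a_{i+1}/\pi_i,\qquad \xi_{i+1}=(s_{i+1}+\sigma)+l_{i+1}\xi_i .
\]
This is followed by the substitutions
\[
z_1=y_1,\qquad z_i=y_i+l_iz_{i-1},\qquad x_m=z_m/\pi_m,\qquad x_i=(z_i+c_ix_{i+1})/\pi_i.
\]

\begin{lemma}\label{lem:tri}
If $\sigma\ge0$ and $B+\sigma I$ is nonsingular, this routine takes $\OO(m)$ operations and evaluates $G(\sigma)$ with accuracy $\OO(m\uu)$.
\end{lemma}

\begin{proof}
For the computed $\xi_i$, let $\bar\pi_i=c_i+\xi_i$ exactly. Then
\[
\xi_1=\widetilde s_1,\qquad\xi_{i+1}=\widetilde s_{i+1}+\widetilde a_{i+1}\xi_i/\bar\pi_i,
\]
with $\widetilde s_i\approx_{\OO(\uu)}s_i+\sigma$ and $\widetilde a_i\approx_{\OO(\uu)}a_i$. So the $\bar\pi_i$ are the exact pivots of the matrix $\widetilde M$ with parameters $\widetilde a_i,c_i,\widetilde s_i$. By Lemma \ref{lem:pert}, every such perturbation of $B+\sigma I$ is nonsingular. Induction on $i$ then shows that the pivots are positive and no breakdown occurs. The same lemma gives $\widetilde M^{-1}\approx_{\OO(m\uu)}G(\sigma)$.

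Exact substitution writes $\widetilde M^{-1}$ as a product of $\OO(m)$ nonnegative elementary matrices, with entries $1$, $\widetilde a_{i+1}/\bar\pi_i$, $c_i$ and $1/\bar\pi_i$. The routine evaluates each of them with accuracy $\OO(\uu)$.
\end{proof}

\subsection{The complete algorithm}
In the main theorem, $B$ need not be tridiagonal.

\begin{theorem}\label{thm:main}
Let $n=2^k-1$ and $n\uu_0\le10^{-4}$. Let $\R\in\M$ be tridiagonal with floating-point parameters, let $B\in\M$ have order $m$, and let $\A$ be nonsingular. Suppose that a routine evaluates $G(\sigma)$ with accuracy $\tau$ for every floating-point $\sigma\ge0$ for which this inverse exists. In the absence of overflow and underflow, the algorithm of Section \ref{sec:alg} has the following properties.
\begin{enumerate}[(a)]
\item Phase (0) does not involve $B$. It takes $\OO(n^2\log(1/\uu_0))$ operations and produces $\OO(nk)$ numbers.
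\item Phases (1) and (2) take at most $2nk$ calls of the routine and $\OO(mnk)$ further operations.
\item They evaluate $\A^{-1}$ with accuracy $\OO(mn^2\uu_0+mn\uu+n\tau)$.
\end{enumerate}
In particular, if $B$ is tridiagonal with floating-point parameters, each right-hand side costs $\OO(mnk)$ operations, and
\begin{equation}\label{mainbound}
|\widehat X-X|\le(e^\eta-1)\,\A^{-1}|Y|,\qquad\eta=\OO(mn^2\uu_0+mn\uu).
\end{equation}
\end{theorem}

\begin{proof}
There are $(n+1)/(2h)$ indices of level $r$, and for each of them $T_i$ has order $2h-1$. Summing the count in Theorem \ref{thm:newton} over the levels proves (a). Each of phases (1) and (2) makes at most $2h-1$ calls for such an index, hence at most $n$ calls per level. Each call is accompanied by $\OO(m)$ operations. This proves (b).

Each $\A(T_i)$ is a principal submatrix of $\A$, so it is nonsingular. Forming the parameters of $T_i$ requires two additions. By \eqref{pert}, they affect $\A(T_i)^{-1}$ with index $\OO(m\uu_0)$.

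In phases (1) and (2), each term of a Newton form of level $r$ passes through fewer than $2h$ calls of the routine, and through $\OO(h)$ additions or multiplications by nonnegative numbers. The matrices $G(\sigma_j)$ commute, so the order in which they are applied is immaterial. By Theorem \ref{thm:newton}, the right-hand sides of \eqref{red} and \eqref{back}, viewed as nonnegative linear maps of their three vector arguments, are evaluated with accuracy
\[
\rho_r=\OO\big(m4^r\uu_0+m2^r\uu+2^r\tau\big).
\]
By induction on $r$, the map $Y\mapsto p_i^{(r)}$ is evaluated with accuracy $\sum_{j<r}\rho_j$. In \eqref{back}, the indices $i\pm h$ have level greater than $r$, or equal $0$ or $n+1$. By downward induction and Lemma \ref{lem:ecr}, the map $Y\mapsto x_i$ is evaluated with accuracy
\[
\sum_{j<k}\rho_j+\sum_{r\le j<k}\rho_j\le2\sum_{j<k}\rho_j=\OO(mn^2\uu_0+mn\uu+n\tau).
\]
This proves (c). The last assertion follows from Lemma \ref{lem:tri} and \eqref{forward}.
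\end{proof}

For $Y\ge0$, the bound \eqref{mainbound} reads $|\widehat X-X|\le(e^\eta-1)X$. A single precision, $\uu_0=\uu$, gives $\eta=\OO(mn^2\uu)$. With $k$ extra bits in phase (0), $\eta=\OO(mn\uu)$. Lemma \ref{lem:pert} shows that relative perturbations of size $\uu$ in the data have an effect of at most this order. The next theorem shows that the order is attained.

\begin{theorem}\label{thm:sharp}
Let $m\ge1$, $n\ge2$ and $\delta>0$. There are tridiagonal $B,\R\in\M$, with $\A$ nonsingular, for which multiplying the parameters $a_i$ of $\R$ by $e^\delta$ multiplies a positive entry of $\A^{-1}$ by at least $e^{m(n-1)\delta/2}$.
\end{theorem}

\begin{proof}
Let $S$ denote the upper shift matrix of the appropriate order. For $\zeta,a>0$, take
\[
B=\zeta(I-S),\qquad\R=(I-aS^\T)(I-S).
\]
The nonzero parameters of $\R$ are $a_i=a$, $c_i=1$ and $s_n=1$. Entry $(1,m)$ of the first diagonal block of $\A^{-1}$ equals $\zeta^{m-1}\big((\R+\zeta I)^{-m}\big)_{11}$. Moreover,
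\[
(\R^{-1})_{\alpha\beta}=\sum_{l=\max(\alpha,\beta)}^{n}a^{\,l-\beta}.
\]
Hence $(\R^{-m})_{11}$ is a polynomial in $a$ of degree exactly $m(n-1)$. The factor by which the entry changes tends to $e^{m(n-1)\delta}$ as first $\zeta\to0$ and then $a\to\infty$.
\end{proof}

\begin{remark}
For an exact deflation, $U_j$, $L_j/\sigma_j$ and $\sigma_jG(\sigma_j)$ have row sums at most one. An implementation should therefore move the factor $\sigma_j$ from $L_j$ to $G(\sigma_j)$, which keeps the coefficients bounded and changes only the constants above. The effect of underflow is not analysed here.
\end{remark}

\subsection{The algorithm for special systems}
In this subsection the orders are arbitrary. We pad $\R$ with an identity block, and $Y$ with zeros, until the order has the form $2^k-1$. This at most doubles $n$, so we assume $2n\uu_0\le10^{-4}$.

We first consider higher dimensions. For tridiagonal $K_1,\dots,K_D\in\M$, define
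\[
\A_1=K_1,\qquad\A_d=I\otimes\A_{d-1}+K_d\otimes I\quad(2\le d\le D).
\]

\begin{theorem}\label{thm:dim}
Let $D\ge2$. Let the $K_d$ have floating-point parameters and orders $n_1\ge n_2\ge\dots\ge n_D$, with $2n_2\uu_0\le10^{-4}$. Put $N=n_1\cdots n_D$, and suppose that $\A_D$ is nonsingular. After $\OO(n_2^2\log(1/\uu_0))$ preprocessing operations, $\A_D^{-1}$ is evaluated with accuracy $\OO(N(\uu+n_2\uu_0))$ in
\[
\OO\Big(N\prod_{d=2}^D\log(n_d+1)\Big)
\]
operations per right-hand side. The constants depend only on $D$.
\end{theorem}

\begin{proof}
Run phase (0) once for each of $K_2,\dots,K_D$, and let $N_d=n_1\cdots n_d$. We construct by induction a routine for $(\A_d+\sigma I)^{-1}$, valid for every floating-point $\sigma\ge0$ for which the inverse exists. Denote its accuracy by $\tau_d$ and its cost by $W_d$. Lemma \ref{lem:tri} gives $\tau_1=\OO(N_1\uu)$ and $W_1=\OO(N_1)$.

For $d\ge2$, apply Theorem \ref{thm:main} with $B=\A_{d-1}+\sigma I$ and with $K_d$ as the tridiagonal factor. The preprocessing does not depend on $\sigma$. A system with matrix $B+\sigma_jI$ is passed to the previous routine with the rounded shift $\sigma+\sigma_j$. By \eqref{pert}, this rounding contributes $\OO(N_{d-1}\uu)$. Therefore
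\[
\tau_d=\OO\big(N_d(\uu+n_d\uu_0)+n_d\tau_{d-1}\big),\qquad W_d=\OO\big(n_d\log(n_d+1)\,(W_{d-1}+N_{d-1})\big).
\]
The result follows on taking $d=D$ and $\sigma=0$.
\end{proof}

The positive definite matrices of \cite{DHM} are given by their entries and need not belong to $\M$. For them we obtain a mixed stability result.

\begin{theorem}\label{thm:spd}
Let $B$ and $\R$ be symmetric tridiagonal floating-point matrices with nonzero subdiagonal entries. Suppose that floating-point Gaussian elimination produces positive pivots for both. Then there are positive definite matrices $\widetilde B$ and $\widetilde{\mathcal R}_n$, which differ from $B$ and $\R$ only by relative changes $\OO(\uu)$ on the diagonal, with the following property. At the cost stated in Theorem \ref{thm:main}, one computes $\widehat X$ such that
\[
|\widehat X-\widetilde\A^{-1}Y|\le(e^\eta-1)\,|\widetilde\A^{-1}|\,|Y|,\qquad\eta=\OO(mn^2\uu_0+mn\uu),
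\]
where $\widetilde\A=I\otimes\widetilde B+\widetilde{\mathcal R}_n\otimes I$.
\end{theorem}

\begin{proof}
Let $T$ be either matrix. Denote its order by $\nu$, its diagonal by $b_i$, its off-diagonal entries by $o_i$, and its computed pivots by $\pi_i>0$. These are the exact pivots of the matrix $\widetilde T$ with the same $o_i$ and the diagonal
\[
\widetilde b_1=b_1,\qquad\widetilde b_{i+1}=\pi_{i+1}+o_i^2/\pi_i\approx_{\OO(\uu)}b_{i+1}.
\]
Put $v_1=1$, $v_{i+1}=-v_i\pi_i/o_i$ and $V=\operatorname{diag}(v_i)$. Then $V^{-1}\widetilde TV\in\M$, and its nonzero parameters are
\[
c_i=\pi_i,\qquad a_{i+1}=o_i^2/\pi_i\quad(i<\nu),\qquad s_\nu=\pi_\nu.
\]

Let $\A'$ be the Kronecker sum of the two transformed matrices, and let $\mathcal V$ be the Kronecker product of the two scalings. Then $\widetilde\A^{-1}=\mathcal V\A'^{-1}\mathcal V^{-1}$. Scale $Y$, apply Theorem \ref{thm:main}, and scale back. Rounding the parameters contributes $\OO(mn\uu)$ by Lemma \ref{lem:pert}, and the scalings contribute $\OO((m+n)\uu)$. Hence $\widehat X=\mathcal VP\mathcal V^{-1}Y$ with $P\approx_\eta\A'^{-1}$. Since $|\widetilde\A^{-1}|=|\mathcal V|\,\A'^{-1}|\mathcal V|^{-1}$, the bound follows.
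\end{proof}

For the Legendre--Galerkin matrices $M_1$ and $M_2$ of \cite{Shen} and \cite[Section 4.4]{DHM}, no perturbation of the problem is needed. Put $\mu_i=4i-1$ for $M_1$ and $\mu_i=4i+1$ for $M_2$. The diagonal and off-diagonal entries are then
\[
\frac{2}{(\mu_i-2)(\mu_i+2)}\qquad\text{and}\qquad\frac{-1}{(\mu_i+2)\sqrt{\mu_i\mu_{i+1}}}.
\]
With $V=\operatorname{diag}(\sqrt{\mu_i})$, the matrix $V^{-1}M_jV$ belongs to $\M$ and has
\[
a_i=\frac1{\mu_i(\mu_i-2)},\qquad c_i=\frac1{\mu_i(\mu_i+2)}.
\]
The values that these formulas give for $a_1$ and for the last $c_i$ are moved into the first and last row sums, and all other row sums vanish. The parameters and the scalings are computed with relative errors $\OO(\uu)$. By Lemma \ref{lem:pert}, the bound \eqref{mainbound} therefore holds for the exact Legendre--Galerkin system.

\appendix
\section{The proof of Lemma \ref{lem:twist}}\label{app}

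Let $T_{\rm s}$ be the symmetric tridiagonal matrix with diagonal $b_i$ and off-diagonal entries $-\sqrt{a_{i+1}c_i}$. It has the same characteristic polynomial as $T$. Its largest eigenvalue $\lambda$ is at least $\max b_i$, and Gershgorin's theorem for $T$ shows that it is at most $2\max b_i$. Hence
\[
0.99\,b_{\max}\le\lambda\le2.01\,b_{\max}.
\]

\emph{One sweep.} This part is the usual analysis of bisection \cite{BMW}. Let $0\le\sigma\le4b_{\max}$. The computed $d_i$ satisfy
\[
|d_i|\le4.01b_{\max},\qquad|d_i-(\sigma-b_i)|\le6.1\uu_0b_{\max}.
\]
For the computed pivots, define exactly $\bar g_1^+=0$ and $\bar g^+_{i+1}=a_{i+1}c_i/f_i^+$. Then $|\bar g_i^+-g_i^+|\le2.01\uu_0g_i^+$.

If $f_i^+>0$, then $0\le g_i^+<d_i$, and so $|f_i^++\bar g_i^+-d_i|\le8.1\uu_0b_{\max}$. Thus
\begin{equation}\label{fw}
f_i^++\bar g_i^+=\sigma-b_i+e_i^+,\qquad|e_i^+|\le15\uu_0b_{\max}<\varepsilon .
\end{equation}
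If $f_i^+$ is the first nonpositive pivot, then $d_i\le g_i^+$. This implies $\bar g_i^+\ge d_i-8.1\uu_0b_{\max}\ge\sigma-b_i-\varepsilon$.

Consequently, there is a diagonal matrix $E$ with $\|E\|_2\le\varepsilon$ such that $\sigma I-T_{\rm s}+E$ is positive definite if the sweep succeeds, and is not positive definite if it fails. It follows that
\begin{equation}\label{test}
\text{success implies }\sigma>\lambda-\varepsilon,\qquad\text{failure implies }\sigma\le\lambda+\varepsilon .
\end{equation}
The same argument proves \eqref{test} for the backward sweep. With $\bar f_\nu^-=0$ and $\bar f_{i-1}^-=a_ic_{i-1}/g_i^-$, a successful backward sweep gives
\begin{equation}\label{bw}
\bar f_i^-+g_i^-=\sigma-b_i+e_i^-,\qquad|e_i^-|<\varepsilon,\qquad|\bar f_i^--f_i^-|\le8.1\uu_0b_{\max}.
\end{equation}

\emph{Step 1.} The forward sweep fails at $0$ because $d_1\le0$. It succeeds at the computed value of $3b_{\max}$ by \eqref{test}. Each midpoint is computed with error below $\varepsilon/4$, so the bisection ends after $\OO(\log(1/\uu_0))$ sweeps. By \eqref{test}, the final right endpoint lies in $(\lambda-\varepsilon,\lambda+2.01\varepsilon]$. Allowing for one more rounding, the chosen shift satisfies
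\begin{equation}\label{shift}
\lambda+2\varepsilon\le\sigma\le\lambda+7\varepsilon .
\end{equation}
In particular $0.99b_{\max}\le\sigma\le4b_{\max}$, and both sweeps succeed at $\sigma$.

\emph{Step 2.} For each index $j$, put
\[
\gamma_j=\sigma-b_j-\bar g_j^+-\bar f_j^-.
\]
Let $P=\sigma I-T_{\rm s}$. Form $P^{(j)}$ from $P$ by adding $e_i^+$ to the diagonal entries with $i<j$, and $e_i^-$ to those with $i>j$. By \eqref{fw} and \eqref{bw}, $\gamma_j$ is the Schur complement of $P^{(j)}$ onto the index $j$.

By \eqref{shift}, the smallest eigenvalue of $P$ lies in $[2\varepsilon,7\varepsilon]$. So $P^{(j)}$ is positive definite, and $P+\varepsilon I-P^{(j)}$ is positive semidefinite. Hence $\gamma_j>0$ and
\[
\sum_{j=1}^\nu\frac1{\gamma_j}=\sum_{j=1}^\nu\big((P^{(j)})^{-1}\big)_{jj}\ge\operatorname{tr}\,(P+\varepsilon I)^{-1}\ge\frac1{8\varepsilon}.
\]
Thus $\min_j\gamma_j\le8\nu\varepsilon$.

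Both $f_j^+$ and $f_j^-$ lie in $[0,4.01b_{\max}]$. By \eqref{fw} and \eqref{bw}, the computed value of $f_j^+-f_j^-$ differs from $\gamma_j$ by at most $(15+8.1+4.01)\uu_0b_{\max}<2\varepsilon$. The selected index $t$ therefore satisfies
\[
0<\gamma_t\le8\nu\varepsilon+4\varepsilon\le10\nu\varepsilon.
\]

Finally, take $(\bar f_j,\bar g_{j+1})=(f_j^+,\bar g_{j+1}^+)$ for $j<t$, and $(\bar f_j,\bar g_{j+1})=(\bar f_j^-,g_{j+1}^-)$ for $j\ge t$. Then \eqref{split} holds with $e_i=e_i^+$ for $i<t$, with $e_i=e_i^-$ for $i>t$, and with $e_t=-\gamma_t$. Since $\varepsilon\le17\uu_0\sigma$, the stated bounds follow. \qed

\end{document}
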